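# Estimating Smooth Density Functionals from Heterogeneous Clients with Few Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated data often come from many clients, each with its own distribution and only a few observations. The minimax theory for estimating differential entropy and other smooth density functionals assumes identically distributed data, so it does not cover this setting. We determine the minimax rate when each of $T$ arbitrary clients supplies $c$ observations and the average density on $[0,1]^d$ is $s$-smooth and bounded away from zero. With one observation per client, the parametric rate requires $s\ge d/2$ instead of the classical $s\ge d/4$. Two observations recover the i.i.d. rate exactly when $s\ge d/6$. Below this threshold the rate is $T^{-6s/(3s+2d)}$. Three observations always recover the i.i.d. rate. We also determine the rate under every bound on the client densities. All upper and lower bounds match up to constants.

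## 1 Introduction

Entropy and mutual information are standard tools for feature selection, representation learning and measuring dependence. In federated learning, the distribution of interest is an average over clients. Individual clients can differ greatly from this average: a device may only see one neighborhood, and a clinic only one type of patient. Each client may also contribute very little data.

For $T$ i.i.d. observations, estimation of $F(f)=\int\varphi(f)$ with smooth $\varphi$ is well understood. Writing $\sigma=s/d$, the minimax rate is
$$\rho_T=T^{-1/2}+T^{-4\sigma/(1+4\sigma)}$$
(Bickel & Ritov, 1988; Birgé & Massart, 1995; Kerkyacharian & Picard, 1996). The estimators that attain it correct their bias using the fact that every observation has density $f$. With heterogeneous clients, these corrections are themselves biased.

Garg et al. (2023) studied testing of a discrete average distribution from $c$ observations per source. They left open the complexity of other estimation problems in this model, and asked which conditions make one observation per source sufficient. This paper answers both questions for smooth functionals of a density.

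We make three contributions. First, we construct estimators that combine a within-client jackknife with weights whose resolution *decreases* as the frequency of the estimated term increases. Second, we prove matching lower bounds, using two priors on the clients that generate exactly the same data distribution. The minimax error is of order $T^{-r}$, with $r$ given in Table 1. Third, we find the rate when client densities are bounded by $H$, for every $H$ from a constant to infinity.

**Table 1.** The minimax exponent $r$ for differential entropy.

| Observations per client | $\sigma<\frac16$ | $\frac16\le\sigma<\frac14$ | $\frac14\le\sigma<\frac12$ | $\sigma\ge\frac12$ |
|---|---|---|---|---|
| $c=1$ | $\frac{2\sigma}{1+2\sigma}$ | $\frac{2\sigma}{1+2\sigma}$ | $\frac{2\sigma}{1+2\sigma}$ | $\frac12$ |
| $c=2$ | $\frac{6\sigma}{2+3\sigma}$ | $\frac{4\sigma}{1+4\sigma}$ | $\frac12$ | $\frac12$ |
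| $c\ge3$, or i.i.d. | $\frac{4\sigma}{1+4\sigma}$ | $\frac{4\sigma}{1+4\sigma}$ | $\frac12$ | $\frac12$ |

### 1.1 Additional Related Work

**Functional estimation.** Laurent (1996), Kandasamy et al. (2015) and Berrett et al. (2019) give efficient estimators in the i.i.d. parametric regime. Kerkyacharian & Picard (1996), Tchetgen et al. (2008) and Robins et al. (2008) handle lower smoothness by truncating higher-order terms at several resolutions. Our estimator for $c\ge3$ adapts this idea. The main new phenomena occur at $c=2$.

**Heterogeneous sources.** The closest work is Garg et al. (2023). They show that sublinear uniformity testing is impossible with one observation per source and possible with two. Their closeness tester uses a third observation to make a preliminary estimate independent of a quadratic statistic, as we do. Bias correction by halving within groups goes back to the jackknife (Quenouille, 1956) and to half-sample methods for stratified surveys (McCarthy, 1969; Rao & Wu, 1985), which concern a fixed number of means.

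**Moment matching.** Priors with matching moments are a standard tool for lower bounds (Lepski et al., 1999; Cai & Low, 2011). Tian et al. (2017) use the fact that $c$ observations reveal only $c$ moments of a source's parameter. We need to match all mixed moments of many clients while keeping their sum far more concentrated than independence would allow. Our construction uses symmetrization, in the spirit of Minsky & Papert (1969).

## 2 Preliminaries

Fix $s>0$, $d\ge1$, $b>1$ and an integer $c\ge1$.

**Definition 2.1** (Density class). Let $\ell=\lceil s\rceil-1$. The class $\mathcal F$ consists of the densities $f\ge1/b$ on $[0,1]^d$ whose derivatives of orders $0,\dots,\ell$ are bounded by $b$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $b$.

**Definition 2.2** (Smooth functional). A smooth functional is $F(f)=\int\varphi(f(x))\,dx$ with $\varphi\in C^7[1/b,b]$. We extend $\varphi$ to a compactly supported $C^7$ function on $\mathbb R$.

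Differential entropy corresponds to $\varphi(u)=-u\log u$.

**Notation.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,d,b,c,\varphi$. Throughout, $T$ is sufficiently large.

For real $N\ge1$, the *$N$-cubes* are the cells of the finest partition of $[0,1]^d$ into at most $N$ equal dyadic cubes. Let $\Pi_N$ be the orthogonal projection onto functions that are polynomials of degree at most $\ell$ on each $N$-cube. It acts on measures through its kernel, and we write $f_N=\Pi_Nf$. We use the standard bounds
$$|\Pi_N(x,y)|\lesssim N\,\mathbf 1\{x,y\text{ lie in the same }N\text{-cube}\},\qquad \|f-f_N\|_\infty\lesssim N^{-\sigma}.\tag{1}$$
The first follows by rescaling an orthonormal polynomial basis. The second follows from the first and Taylor's theorem.

We write $\Pi_*$ for the projection with $N=T^{2+1/\sigma}$, so that $\|f-\Pi_*f\|_\infty\lesssim1/T$. Finally, set
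$$J_c=T^{c/(c+(c+1)\sigma)},\qquad K=\max\{T,\,T^{2/(1+4\sigma)}\}.$$
These satisfy
$$(J_c/T)^c=J_c^{-(c+1)\sigma},\qquad J_1^{-4\sigma}+K^{-2\sigma}+\sqrt K/T\lesssim\rho_T.\tag{2}$$

## 3 Estimation from Heterogeneous Clients

**Assumption 3.1.** Client $i\in\{1,\dots,T\}$ has an unknown density $p_i$ and supplies observations $X_{i1},\dots,X_{ic}$ from it. All observations are independent. The average $f=T^{-1}\sum_ip_i$ belongs to $\mathcal F$.

The individual densities need not be smooth or similar to one another.

### 3.1 Problem formulation

We seek the minimax error
$$\mathcal R_c(T)=\inf_{\hat F}\ \sup_{p_1,\dots,p_T}\big(\mathbb E(\hat F-F(f))^2\big)^{1/2}$$
under Assumption 3.1. The estimator knows which client supplied each observation. In particular, it can form
$$\hat\mu^k=\frac1T\sum_{i=1}^T\delta_{X_{ik}},\qquad k=1,\dots,c.$$
These measures are independent and have mean $f$. Their covariance is not determined by $f$, which is the source of the difficulty.

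### 3.2 Two ways to correct the bias

**Definition 3.2** (Regular measure). A random measure $\hat\mu=\sum_ia_i\delta_{X_i}$ is *regular* if it has $O(T)$ terms, the pairs $(a_i,X_i)$ are independent, $0\le a_i\lesssim1/T$, and its mean has a density bounded by $O(1)$.

Below, $\psi$ is a fixed, compactly supported $C^4$ function.

**Proposition 3.3.** *Let $\hat\mu$ be regular, $1\le A\le N\le N'$ and $N\le2T$. Put $(U,V,Z)=(\Pi_A\hat\mu,\Pi_N\hat\mu,\Pi_{N'}\hat\mu)$.*

*(1) Uniformly in $x$,*
$$\mathbb E[\psi(U)VZ]=\psi(\mathbb EU)\,\mathbb EV\,\mathbb EZ+\beta+O(AN/T^2).$$
*Here $\beta$ is linear in the covariance matrix of $(U,V,Z)(x)$, with bounded coefficients determined by the means, and $|\beta|\lesssim N/T$.*

*(2) For every deterministic $h$ with $\|h\|_\infty\lesssim1$, we have $\operatorname{Var}\int h\,\psi(U)VZ\lesssim1/T$.*

*Both statements hold with $N=A$ if $V$, or both $V$ and $Z$, are omitted.*

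Let $G(\mu)=\int\psi(\Pi_A\mu)(\Pi_N\mu)(\Pi_{N'}\mu)$. Averaging $\hat\mu^1$ and $\hat\mu^2$ halves every covariance, whatever the clients are. Hence $\beta$ cancels in the *jackknife estimate*
$$\hat G=2G\big(\tfrac12(\hat\mu^1+\hat\mu^2)\big)-G(\hat\mu^1),$$
which satisfies
$$|\mathbb E\hat G-G(f)|\lesssim AN/T^2,\qquad\operatorname{Var}\hat G\lesssim1/T.\tag{3}$$

At resolutions above $T$, we instead give different factors different observations. A *filter of resolution $N$* is a linear combination, with bounded coefficients, of at most three projections $\Pi_{N'}$ with $A\le N'\le N$.

**Proposition 3.4.** *Let $\hat\nu^1,\hat\nu^2,\hat\nu^3$ be independent regular measures with mean densities $g^1,g^2,g^3$. Let $1\le A\le T$, and let $B,C,D$ be filters of resolutions $N_B,N_C,N_D$.*

*(1) The two-way split $\int\psi(\Pi_A\hat\nu^1)(B\hat\nu^1)(C\hat\nu^2)$ has*
$$|\mathrm{bias}|\lesssim\frac AT\int|Cg^2|,\qquad\mathrm{variance}\lesssim\frac1T\Big(1+\frac{N_B}T\Big).$$

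*(2) The three-way split $\int\psi(\Pi_A\hat\nu^3)(D\hat\nu^3)(B\hat\nu^1)(C\hat\nu^2)$ has*
$$|\mathrm{bias}|\lesssim\frac AT\int|Bg^1|\,|Cg^2|,\qquad\mathrm{variance}\lesssim\frac1T\Big(1+\frac{N_B}T\Big)\Big(1+\frac{N_D}T\Big).$$

*Bias is measured against the same expression with each $\hat\nu^k$ replaced by $g^k$. The factor $D\hat\nu^3$ may be omitted, with $N_D=0$.*

The bounds do not depend on $N_C$. We therefore always take $C$ to be the filter that contains $\Pi_*$.

### 3.3 Selection of the resolutions

Write $\Delta_{N,N'}=\Pi_{N'}-\Pi_N$ and define
$$
\begin{aligned}
L_J(\mu)&=\int\big[\varphi(\Pi_J\mu)+\varphi'(\Pi_J\mu)(\Pi_*-\Pi_J)\mu\big],\\
Q_{N,N'}(\mu)&=(\Delta_{N,N'}\mu)\cdot(2\Pi_*-\Pi_N-\Pi_{N'})\mu,\\
R_{N,N'}(\mu)&=(\Delta_{N,N'}\mu)^2\cdot(3\Pi_*-\Pi_N-2\Pi_{N'})\mu.
\end{aligned}
$$
When the argument is omitted, it is $f$.

The delicate case is $c=2$ with $\sigma<1/4$. We must estimate the quadratic term $\int\varphi''(f_J)(f-f_J)^2$. Keeping the weight $\varphi''(f_J)$ at all resolutions up to $T$ would give a bias bound of $J/T$ in (3). However, finer components of $f$ are smaller, so they tolerate a coarser weight. We set
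$$N_l=2^lJ_2,\qquad A_l=2^{-3l/2}J_2,\qquad l=0,\dots,m,$$
where $m$ is the first index with $N_m\ge T$. We also set $N_{m+1}=K$. For $\sigma<1/4$ we have $J_2\ge T^{8/11}$, so $A_m\ge1$.

**Proposition 3.5.** *Uniformly over $f\in\mathcal F$, the following expansions hold.*

*(a) For every $\sigma$, $\;F(f)=L_{J_1}+O(J_1^{-2\sigma})$.*

*(b) For $\sigma\ge1/4$,*
$$F(f)=L_{J_1}+\tfrac12\int\varphi''(f_{J_1})Q_{J_1,T}+O(T^{-1/2}).$$

*(c) For $\sigma<1/4$,*
$$F(f)=L_{J_2}+\tfrac12\sum_{l=0}^m\int\varphi''(f_{A_l})Q_{N_l,N_{l+1}}+O(J_2^{-3\sigma}+\rho_T).$$

*(d) For every $\sigma$,*
$$
\begin{aligned}
F(f)={}&L_{J_1}+\tfrac12\int\varphi''(f_{J_1})Q_{J_1,K}\\
&+\tfrac16\int\varphi'''(f_{J_1})\big[R_{J_1,T}+3(\Delta_{J_1,T}f)Q_{T,K}+R_{T,\sqrt{KT}}\big]+O(\rho_T).
\end{aligned}
$$

> **Algorithm 1: Estimating $F(f)$**
>
> **Input:** the observations $X_{ik}$, the function $\varphi$ and the smoothness $s$.
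>
> 1. If $c=1$, return $L_{J_1}(\hat\mu^1)$.
> 2. If $c=2$ and $\sigma\ge1/4$, use expansion (b). Estimate $L_{J_1}$ by the jackknife and the quadratic term by the two-way split.
> 3. If $c=2$ and $\sigma<1/4$, use expansion (c). Estimate the term $l=m$ by the two-way split and all other terms by the jackknife.
> 4. If $c\ge3$, use expansion (d). Estimate $L_{J_1}$ by the jackknife and all other terms by the three-way split. In each cubic term, $D$ is the first factor.

## 4 Theoretical Guarantees

**Theorem 4.1.** *Under Assumption 3.1:*

*(1) The root mean squared error of Algorithm 1 is $O\big(\rho_T+(J_c/T)^c\big)$.*

*(2) If $\varphi''(1)\ne0$ and $\varphi'''(1)\ne0$, then*
$$\mathcal R_c(T)\asymp T^{-1/2}+T^{-\frac{4\sigma}{1+4\sigma}}+T^{-\frac{c(c+1)\sigma}{c+(c+1)\sigma}}.$$

The last term, which equals $(J_c/T)^c$, is the cost of heterogeneity. For $c\ge3$ its exponent is at least $12\sigma/(3+4\sigma)$, so the second term dominates it. Comparing exponents gives Table 1. The derivative conditions hold for entropy and for $\int f^\alpha$ with $\alpha\notin\{0,1,2\}$.

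The lower bound rests on the following construction.

**Proposition 4.2.** *For all sufficiently large $M$, there are finitely supported distributions $\pi_+,\pi_-$ on $[-1,1]^M$ with these properties.*

*(1) They give the same expectation to every polynomial of degree at most $c$ in each variable.*

*(2) Under both, $|\sum_i\theta_i|\lesssim M^{1/(c+1)}$ surely.*

*(3) $\mathbb E_+(\sum_i\theta_i)^{c+1}-\mathbb E_-(\sum_i\theta_i)^{c+1}\gtrsim M$.*

We place $M$ clients in each small cube and let $\theta_i$ control a bump in the density of client $i$. Property (1) makes the two priors indistinguishable. Property (2) keeps the average density smooth. Property (3) separates the values of the functional.

## 5 Extension to Different Scenarios

### 5.1 Bounded Heterogeneity

The hard instances above have highly concentrated clients. To measure how much concentration is harmless, let $\mathcal R_c(T,H)$ be the minimax error under the additional condition $\max_i\|p_i\|_\infty\le H$.

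**Theorem 5.1.** *If $\varphi''(1)\ne0$ and $\varphi'''(1)\ne0$, then uniformly over $H\in[2b,\infty]$,*
$$\mathcal R_c(T,H)\asymp\rho_T+\Big(\frac{\min\{H,J_c\}}T\Big)^c.$$

For example, when $d/4\le s<d/2$, one observation per client gives the parametric rate if and only if $H=O(\sqrt T)$. This condition allows clients whose total variation distance from the average tends to one.

### 5.2 Mutual Information

Split the $d\ge2$ coordinates into two nonempty blocks, and let $I(f)$ be their mutual information under $f$.

**Theorem 5.2.** *The minimax rates in Theorems 4.1 and 5.1 also hold for estimating $I(f)$.*

## 6 Conclusion

We have determined the minimax rate for smooth density functionals as a function of the smoothness, the number of observations per client, and the concentration of the clients. Three observations per client remove the cost of heterogeneity, and two do so when $s\ge d/6$. Our estimators require knowledge of $s$. Adaptation to unknown smoothness, and average densities that approach zero, are natural next questions.

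## A Proofs

### A.1 Proof for Proposition 3.3

**Part (1).** Fix $x$ and put $p=A/T$ and $q=N/T$, so that $p\le q\le2$. Write $U=\sum_iU_i$, where $U_i=a_i\Pi_A(x,X_i)$, and similarly for $V$ and $Z$. The triples $(U_i,V_i,Z_i)$ are independent. By (1),
$$|U_i|\lesssim p,\qquad|V_i|\lesssim q,\qquad\sum_i\mathbb E\big(|U_i|+|V_i|+|Z_i|\big)\lesssim1.\tag{4}$$
A tilde denotes centering, and the subscript $-i$ denotes omission of the $i$th summand. By (4) and Rosenthal's inequality, $\mathbb E\tilde U_{-i}^8\lesssim p^4$ and $\mathbb EV_{-i}^2\lesssim1$.

Expand $\psi$ to third order at $\mathbb EU$. By independence and Cauchy–Schwarz, the remainder contributes at most a constant times
$$\mathbb E\,\tilde U^4|V||Z|\lesssim\sum_i\mathbb E|Z_i|\cdot\mathbb E\big[(|\tilde U_{-i}|+p)^4(|V_{-i}|+q)\big]\lesssim p^2.$$

The remaining terms are bounded multiples of $\mathbb E\tilde U^j\tilde V^k\tilde Z^l$, with $j\le3$ and $k,l\le1$. Total degree zero gives the leading term, degree one gives zero, and degree two defines $\beta$.

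Consider a joint cumulant of at least two of these factors. It is the sum over $i$ of the corresponding cumulants of the summands. Single out one factor: $Z$ if present, otherwise $V$ if present, otherwise one copy of $U$. Apply the last bound in (4) to this factor and the uniform bounds to the others.

This shows that every such cumulant is $O(q)$. It is $O(p)$ if it contains $U$, and $O(pq)$ if it has at least three factors. In particular, $|\beta|\lesssim q$.

A centered moment of degree at least three contains $U$. In its moment–cumulant expansion, every nonzero term is either one cumulant of at least three factors or a product of at least two cumulants, one of which contains $U$. The moment is therefore $O(pq)$.

**Part (2).** Call the integral $G(\hat\mu)$. By the Efron–Stein inequality,
$$\operatorname{Var}G(\hat\mu)\le\sum_i\mathbb E\big(G(\hat\mu)-G(\hat\mu_{-i})\big)^2.$$
Fix $i$. For each $N$-cube $E$, put $Y_E=1+N\hat\mu_{-i}(E)$. The summands of $N\hat\mu_{-i}(E)$ are independent, nonnegative and $O(1)$, with total mean $O(1)$. Hence $\mathbb EY_E^4\lesssim1$.

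For $\mu\in\{\hat\mu,\hat\mu_{-i}\}$, (1) gives
$$\sup_E|\Pi_N\mu|\lesssim Y_E,\qquad\int_E|\Pi_{N'}\mu|\lesssim Y_E/N.$$
Insert the $i$th atom into the three factors one at a time.

- Changing the second or third factor changes $G$ by $O(Y_E/T)$, where $E\ni X_i$.
- Changing the first factor changes $G$ by $O\big(\frac A{TN}\sum_EY_E^2\big)$. The sum runs over the $O(N/A)$ cubes inside the $A$-cube containing $X_i$.

Since $X_i$ is independent of all the $Y_E$, the total change has second moment $O(T^{-2})$. Summing over $i$ proves the claim.

Both arguments apply with omitted factors replaced by the constant $1$. ∎

### A.2 Proof for Proposition 3.4

Proposition 3.3(1), with $V$ omitted, shows that for any filter $D$ and any regular $\hat\nu$ with mean $g$,
$$\mathbb E[\psi(\Pi_A\hat\nu)\,D\hat\nu]=\psi(\Pi_Ag)\,Dg+O(A/T)$$
pointwise. The same holds without $D$. The other factors in each split are independent and unbiased, which proves the bias bounds.

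Filters are self-adjoint and bounded on $L^2$. Thus for any filter $C$ and any $h\in L^2$,
$$\operatorname{Var}\int h\,(C\hat\nu)=\operatorname{Var}\int(Ch)\,d\hat\nu\lesssim\|h\|_2^2/T.\tag{5}$$
Also, (1) gives $\mathbb E(B\hat\nu)^2\lesssim1+N_B/T$ pointwise.

For the three-way split, apply the law of total variance twice.

- Averaging over $\hat\nu^2$ contributes $O\big(T^{-1}(1+N_B/T)(1+N_D/T)\big)$, by (5).
- Averaging next over $\hat\nu^1$ contributes $O\big(T^{-1}(1+N_D/T)\big)$, by (5) and $\|Cg^2\|_\infty\lesssim1$.
- The remaining conditional mean has variance $O(1/T)$, by Proposition 3.3(2) with $V$ omitted and $h=(Bg^1)(Cg^2)$.

For the two-way split, averaging over $\hat\nu^2$ contributes $O\big(T^{-1}(1+N_B/T)\big)$. Proposition 3.3(2), with $V$ omitted and $h=Cg^2$, bounds the rest. ∎

### A.3 Proof for Proposition 3.5

Put $e_N=f-f_N$, so that $\|e_N\|_\infty\lesssim N^{-\sigma}$. Direct expansion gives
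$$
\begin{aligned}
e_N^2&=Q_{N,N'}+e_{N'}^2+O(1/T),\\
e_N^3&=R_{N,N'}+3(\Delta_{N,N'}f)\,e_{N'}^2+e_{N'}^3+O(1/T).
\end{aligned}\tag{6}
$$
Taylor's theorem gives
$$F(f)=L_J+\tfrac12\int\varphi''(f_J)e_J^2+\tfrac16\int\varphi'''(f_J)e_J^3+O(J^{-4\sigma}+1/T).\tag{7}$$

**(a)** This is immediate from (7), since $1/T\le J_1^{-2\sigma}$.

**(b)** Drop the cubic term and use (6). The error is $O(J_1^{-3\sigma}+T^{-2\sigma}+1/T)$, which is $O(T^{-1/2})$ for $\sigma\ge1/4$.

**(c)** Drop the cubic term at cost $O(J_2^{-3\sigma})$, and write
$$e_{J_2}^2=\sum_{l=0}^m\big(e_{N_l}^2-e_{N_{l+1}}^2\big)+e_K^2.$$
Replacing $\varphi''(f_{J_2})$ by $\varphi''(f_{A_l})$ in the $l$th summand costs
$$O(A_l^{-\sigma}N_l^{-2\sigma})=O(2^{-l\sigma/2}J_2^{-3\sigma}),$$
which is summable. Applying (6) and dropping $e_K^2$ costs $O((m+1)/T+K^{-2\sigma})$. This is $O(\rho_T)$ because $m\lesssim\log T$.

**(d)** Put $K'=\sqrt{KT}$. By (6),
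$$
\begin{aligned}
e_{J_1}^2&=Q_{J_1,K}+O(K^{-2\sigma}+1/T),\\
e_{J_1}^3&=R_{J_1,T}+3(\Delta_{J_1,T}f)Q_{T,K}+e_T^3+O(K^{-2\sigma}+1/T),\\
e_T^3&=R_{T,K'}+O\big(T^{-\sigma}(K')^{-2\sigma}+1/T\big).
\end{aligned}
$$
Since $K\le T^2$, we have $T^{-\sigma}(K')^{-2\sigma}=(T^2K)^{-\sigma}\le K^{-2\sigma}$. Substitute into (7) and use (2). ∎

### A.4 Proof for Theorem 4.1(1)

The functional $L_J$ is the sum of two integrals covered by Proposition 3.3 with $A=N=J$. One has $\psi(u)=\varphi(u)-u\varphi'(u)$ and no other factor. The other has $\psi=\varphi'$ and the factor $\Pi_*\mu$. Its plug-in estimate therefore has bias $O(J/T)$, and its jackknife estimate has bias $O(J^2/T^2)$. Both have variance $O(1/T)$.

In each case below, we add the errors of the individual terms by the triangle inequality in $L^2$.

**Case $c=1$.** By Proposition 3.5(a) and (2), the error is $O(J_1/T+T^{-1/2})$.

**Case $c=2$, $\sigma\ge1/4$.** The jackknife bias is $O(J_1^{-4\sigma})$. In the split term, $\|Cf\|_\infty\lesssim J_1^{-\sigma}$, so its bias is $O(J_1^{-3\sigma})$. Both biases are $O(T^{-1/2})$, and both variances are $O(1/T)$. Proposition 3.5(b) completes this case.

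**Case $c=2$, $\sigma<1/4$.** For $l<m$, expand $Q_{N_l,N_{l+1}}$ into products of two projections. In each product, the smaller resolution lies between $N_l$ and $N_{l+1}\le2T$. By (3), the jackknife terms have total bias at most a constant times
$$\frac{J_2^2}{T^2}+\sum_{l<m}\frac{A_lN_{l+1}}{T^2}\lesssim\frac{J_2^2}{T^2}\sum_{l\ge0}2^{-l/2}\lesssim\frac{J_2^2}{T^2}.$$
Their standard deviations sum to $O(T^{-1/2}\log T)$, which is $O(\rho_T)$ because $\sigma<1/4$.

The split term has bias $O(A_m/T)=O((J_2/T)^{5/2})$ and variance $O(K/T^2)$. Apply Proposition 3.5(c) and (2).

**Case $c\ge3$.** In each split term, $\|Bf\|_\infty$ and $\|Cf\|_\infty$ are $O(J_1^{-\sigma})$. Hence every bias, including that of the jackknife, is $O(J_1^{-4\sigma})$. The four pairs $(N_D,N_B)$ are
$$(0,K),\qquad(T,T),\qquad(T,K),\qquad(\sqrt{KT},\sqrt{KT}).$$
Each gives variance $O(K/T^2)$. Apply Proposition 3.5(d) and (2). ∎

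### A.5 Proof for Proposition 4.2

Put $r=c+1$, $W=\lfloor M/(2r^2)\rfloor$ and $h=\lfloor W^{1/r}\rfloor$. Let $S$ be a sum of $r$ independent uniform variables on $\{0,\dots,h-1\}$. Independently, draw $n_2,\dots,n_r$ independently and uniformly from $\{0,\dots,W-1\}$. Set
$$n_1=r^2W+S-\sum_{k=2}^rkn_k,\qquad n_0=M-1-\sum_{k=1}^rn_k.$$
Then $n_1\ge0$. Also $\sum_{k\ge1}n_k\le r^2W+rh\le M-1$, so $n_0\ge0$.

For $j\in\{0,\dots,r\}$, form a list with $n_k$ copies of each $k$ and one extra entry equal to $j$. Let $\nu_j$ be the law of a uniformly random permutation $z$ of this list. Define
$$\omega=\sum_{j=0}^r(-1)^{r-j}\binom rj\nu_j,\qquad y(z)=\sum_iz_i-r^2W.$$
Under $\nu_j$ we have $y=S+j\in[0,rh]$.

Condition on $S$, the counts and the permutation. Integration against $\omega$ then takes an $r$th finite difference in the extra entry. Hence $\omega$ annihilates every polynomial of degree at most $c$ in each variable, and
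$$\int y^r\,d\omega=r!.\tag{8}$$

We next bound the total mass $\|\omega\|_1$. The value of $y$ and the numbers of entries equal to $2,\dots,r$ determine the multiset of entries. Given this statistic, every $\nu_j$ is uniform over arrangements. So $\|\omega\|_1$ equals the total mass of the image of $\omega$ under the statistic.

Under $\nu_j$, the statistic is
$$\big(S+j,\ (n_k+\mathbf 1\{k=j\})_{k=2}^r\big).$$
Deleting the indicator changes its law by at most $2/W$ in $\ell_1$.

After this deletion, the second component is independent of the first, and its law does not depend on $j$. The signed combination of the laws of $S+j$ has generating function
$$(t-1)^r\Big(\frac{t^h-1}{h(t-1)}\Big)^r=\frac{(t^h-1)^r}{h^r}.$$
Therefore
$$\|\omega\|_1\le(2/h)^r+2^{r+1}/W\lesssim1/M.\tag{9}$$

The measure $\omega$ is nonzero by (8), and it annihilates constants. Hence $2\omega^+/\|\omega\|_1$ and $2\omega^-/\|\omega\|_1$ are probability measures. Let $\pi_\pm$ be their images under
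$$\theta_i=(z_i-r^2W/M)/r\in[-1,1].$$
This map is affine in each coordinate, so property (1) holds. Since $\sum_i\theta_i=y/r\in[0,h]$, property (2) holds. By (8) and (9), the difference in property (3) is $2\,r!/(r^r\|\omega\|_1)\gtrsim M$. ∎

### A.6 Proof for the Lower Bounds in Theorems 4.1 and 5.1

We treat every $H\in[2b,\infty]$. Choose a smooth $\chi_1$, compactly supported in $(0,1)$, with $|\chi_1|\le1$, $\int\chi_1=0$ and $\int\chi_1^3\ne0$. Put $\chi(x)=\prod_{k=1}^d\chi_1(x_k)$.

Partition $[0,1]^d$ into $J$ equal cubes, where $J$ is a $d$th power. Let $\chi_E$ be $\chi$ translated and rescaled to the cube $E$, with its height unchanged. Consider
$$f_t=1+\sum_Et_E\chi_E.\tag{10}$$
The bumps have disjoint supports and integrate to zero. Thus $f_t\in\mathcal F$ whenever $J^\sigma\max_E|t_E|$ is below a small constant. Moreover,
$$F(f_t)=\frac1J\sum_E\Phi(t_E),\qquad\Phi(t)=\int\varphi(1+t\chi).$$
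We have $\Phi'(0)=0$, $\Phi''(0)\ne0$ and $\Phi'''(0)\ne0$. Below, $\kappa>0$ is a sufficiently small constant.

**The i.i.d. terms.** We recall the argument of Birgé & Massart (1995). Give all clients the same density, so that there are $n=cT$ i.i.d. observations.

First take $J=1$ and a small fixed $t$ with $\Phi'(t)\ne0$. The parameters $t$ and $t+\kappa T^{-1/2}$ have $\chi^2$-divergence $O(\kappa^2/T)$ per observation. Their functional values differ by order $T^{-1/2}$. Le Cam's two-point method gives the lower bound $T^{-1/2}$.

Next take $J\asymp T^{2/(1+4\sigma)}$ and $\delta=\kappa J^{-\sigma}$, and let $t_E=\pm\delta$ with independent fair signs. Every such density satisfies $|F(f_t)-F(1)|\gtrsim\delta^2$. With independent signs $\tau_E$, the second moment of the mixture likelihood ratio against the uniform density is
$$\mathbb E\Big(1+\frac{\delta^2\|\chi\|_2^2}J\sum_E\tau_E\Big)^n\le\exp\Big(\frac{n^2\delta^4}{2J}\Big)\le2.$$
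The total variation distance is therefore at most $1/2$. This gives the lower bound $\delta^2\asymp T^{-4\sigma/(1+4\sigma)}$, and completes the case $c\ge3$.

**The heterogeneity term.** Let $c\in\{1,2\}$. Let $J$ be the largest $d$th power not exceeding $\min\{H/2,\kappa J_c\}$, and put $M=\lfloor T/J\rfloor$. Then $J\asymp\min\{H,J_c\}$, and $M\to\infty$ uniformly in $H$.

Assign $M$ clients to each cube $E$, and give its $i$th client the density
$$J\,\mathbf 1_E\,(1+\theta_{E,i}\chi_E).$$
This is at most $2J\le H$. Give all remaining clients the uniform density. Draw the vectors $\theta_E$ independently, either all from $\pi_+$ or all from $\pi_-$.

The average density has the form (10), with $t_E=(J/T)\sum_i\theta_{E,i}$. By Proposition 4.2(2),
$$|t_E|\lesssim M^{-c/(c+1)},\qquad J^\sigma|t_E|\lesssim(J/J_c)^{\sigma+c/(c+1)}.$$
For small $\kappa$, the average therefore belongs to $\mathcal F$ surely.

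The joint density of the data has degree at most $c$ in each $\theta_{E,i}$. By Proposition 4.2(1), the data have the same law under the two priors.

Expand $\Phi$ to order $c+1$. Terms of order at most $c$ have equal expectations under the two priors. Proposition 4.2(3) then gives
$$\big|\mathbb E_+F(f)-\mathbb E_-F(f)\big|\gtrsim M^{-c}-O\big(M^{-c(c+2)/(c+1)}\big)\gtrsim M^{-c}.$$
Any estimator has the same expectation under both priors. On some admissible instance, its bias is thus at least half of this difference. Since $M^{-c}\asymp(\min\{H,J_c\}/T)^c$, the proof is complete. ∎

### A.7 Proof for the Upper Bound in Theorem 5.1

Theorem 4.1 covers $c\ge3$ and $H\ge J_c$. Let $c\in\{1,2\}$ and $H<J_c$, and put $\eta=H/T<1$ and $J=J_1$. We estimate expansion (d) with error $O(\rho_T+\eta^c)$.

**The term $L_J$.** For $c=2$, use the jackknife as before. For $c=1$, let $\hat\mu'=T^{-1}\sum_iv_i\delta_{X_{i1}}$, where the $v_i$ are independent and uniform on $\{0,2\}$. Use the estimate $2L_J(\hat\mu^1)-L_J(\hat\mu')$.

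In the notation of A.1, the covariance of $U$ and $Z$ under $\hat\mu'$ is twice their covariance under $\hat\mu^1$, plus $\sum_i\mathbb EU_i\,\mathbb EZ_i$. Since $|\mathbb EU_i|\lesssim\eta$, this extra sum is $O(\eta)$. The same holds for the variance of $U$. Proposition 3.3 gives bias $O(\eta+J^2/T^2)$ and variance $O(1/T)$.

**Three measures from fewer observations.** Independently for each client, draw $w_i\in\mathbb R^3$ uniformly from
$$
\begin{cases}
\{(3,0,0),(0,3,0),(0,0,3)\},&c=1,\\
\{(0,0,0),(2,2,0),(2,0,2),(0,2,2)\},&c=2.
\end{cases}
$$
Every coordinate has mean one. For $c=2$, distinct coordinates are uncorrelated.

Assign a different observation of client $i$ to each nonzero coordinate $k$, and add it to $\hat\nu^k$ with weight $w_{ik}/T$. Given $w$, the measures $\hat\nu^1,\hat\nu^2,\hat\nu^3$ are independent and regular, with means
$$g^k=\frac1T\sum_iw_{ik}p_i\le3b.$$
Estimate each remaining term of (d) by the three-way split based on these measures.

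Fix one such term. Its value at the conditional means is $G(w)=\int\Gamma(Y(x))\,dx$, where
$$\Gamma(y)=\psi(y_1)y_2y_3y_4,\qquad Y=(\Pi_Jg^3,\,Dg^3,\,Bg^1,\,Cg^2).$$
The coordinate $y_2$ is omitted for the quadratic term. The quantity we want is $\int\Gamma(\mathbb EY)$.

At each $x$, we have $Y=\sum_iY_i$ with independent summands. By (1), $|Y_i|\lesssim\eta$ and $\sum_i|Y_i|\lesssim1$. Thus the central moments of $Y$ are $O(\eta)$ at order two, and $O(\eta^2)$ at orders three and four.

**Error given $w$.** As in A.4, the conditional variance is $O(K/T^2)$. The conditional bias relative to $G(w)$ is at most a constant times $(J/T)\int|Bg^1||Cg^2|$. We have $\|Bf\|_\infty,\|Cf\|_\infty\lesssim J^{-\sigma}$ and $J/T=J^{-2\sigma}$. By the fourth-moment bound, this bias has $L^2$ norm
$$O\big(J^{-2\sigma}(J^{-2\sigma}+\eta)\big)=O(J^{-4\sigma}+\eta^2).$$

**Variance over $w$.** Changing $w_i$ changes $Y$ by $O(1/T)$ in $L^1$, and $Y$ is uniformly bounded. So $G(w)$ changes by $O(1/T)$, and Efron–Stein gives $\operatorname{Var}G(w)\lesssim1/T$.

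**Bias over $w$.** Expand $\Gamma$ to third order at $\mathbb EY$. The third-order terms and the remainder contribute $O(\eta^2)$. The second-order terms are of three kinds.

- Terms involving only $y_1,y_2$ carry the factor $(Bf)(Cf)$. They contribute $O(\eta J^{-2\sigma})=O(J^{-4\sigma}+\eta^2)$.
- The pure second derivatives in $y_3$ and $y_4$ vanish.
- All others involve a covariance between different coordinates of $w_i$. They contribute $O(\eta)$ for $c=1$ and vanish for $c=2$.

The total error is $O(J^{-4\sigma}+\sqrt K/T+\eta^c)=O(\rho_T+\eta^c)$. ∎

### A.8 Proof for Theorem 5.2

Mutual information is the sum of the two marginal entropies minus the joint entropy. The marginal problems satisfy the same assumptions, with the same $s$, $b$ and $H$, in smaller dimensions. Our rates do not worsen as $\sigma$ increases, so estimating the three entropies separately gives the upper bounds.

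For the lower bounds, $\chi$ integrates to zero in each coordinate separately. Every density of the form (10) therefore has uniform marginals on both blocks, and $I(f_t)=\int f_t\log f_t$. All instances in A.6 have this form, so that proof applies with $\varphi(u)=u\log u$. ∎
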